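# Water-Filling with Overlapping Groups: Exact Reduction to Level Equations and Optimal Dependence on Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geometric water-filling maximizes a weighted sum rate exactly, in finitely many steps, under lower and upper power bounds on disjoint groups of channels. This paper removes the assumption that the groups are disjoint. Consider $K$ channels with positive weights and gains, $T$ arbitrary groups and total power $P$, and let $n=K+2T+1$. Operations on real numbers are counted at unit cost. We obtain the exact optimum with $\mathrm{poly}(n)$ arithmetic operations, comparisons and square roots, and at most $n+1$ calls to an exact solver for smooth water-level equations. With no such solver and no square roots, we obtain a feasible allocation within $\varepsilon P$ of the optimum on every channel in $\mathrm{poly}(n)+O(n^4\log\log(1/\varepsilon))$ operations. Neither count depends on the gains, weights or power bounds. Whenever two groups cross, arithmetic alone cannot give the exact optimum for all data, and the order $\log\log(1/\varepsilon)$ is necessary. For $L$-bit rational data, the active channels and tight bounds are found exactly in $\mathrm{poly}(n)+O(n^4\log L)$ operations, without a solver.**

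***Index Terms*—Water-filling, radio resource allocation, overlapping group constraints, separable concave optimization, arithmetic complexity.**

## I. INTRODUCTION

Water-filling distributes power over parallel channels so as to maximize the sum rate. Under a single power budget, one water level determines the solution, and finite algorithms compute it [2]. He, Zhao, Zhou and Niu [1] added lower and upper bounds on the power of each group of channels. Their Proposition 3.2 states that their algorithm GWFGBP finds the exact optimum by finite computation, provided that the groups partition the channels. Its cost is $O(K^2)$.

That problem has since been studied further [3], [5]. Call a family of groups *laminar* if any two groups are disjoint or nested. For such families the logarithmic objective can be replaced by a quadratic one without changing the optimizer. This gives $O(K)$ operations for partitions, $O(K\log K)$ for chains and $O(K^2)$ for general laminar families [3], building on quadratic algorithms such as [4].

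Many power constraints are not laminar. A channel may count against both a per-user budget and a per-band mask, or against several sliding time windows. Two groups *cross* if they intersect and neither contains the other. With crossing groups the quadratic reduction fails, and rational data can have an irrational optimum.

This paper treats **w**ater-**f**illing with arbitrary **o**verlapping **g**roups (WFOG), with positive weights and gains, in the unit-cost real-number model. The main result is Proposition 3.3.

1. The exact optimum is found after at most $n+1$ solutions of smooth level equations and $\mathrm{poly}(n)$ further operations, including square roots. For laminar groups these equations have a closed form, so the exactness statement of [1], for positive weights, is a special case.
2. Using only arithmetic and comparisons, accuracy $\varepsilon P$ on every channel costs $\mathrm{poly}(n)+O(n^4\log\log(1/\varepsilon))$, uniformly over all real data.

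We also show that this dependence on $\varepsilon$ is optimal for every fixed non-laminar family. For rational data, it yields the optimal active set exactly.

The closest general results are the following. The scaling methods of Hochbaum and Shanthikumar [6] and Chubanov [7] apply to separable convex objectives. Their bounds grow at least as $\log(1/\varepsilon)$ and depend on the subdeterminants or the numerical data. Végh [8] obtained a data-independent exact algorithm for separable convex *network flows*, given one oracle for equality-constrained problems and another for measuring the error of a trial point. Cui, Li and Miao [9] recently extended Tardos's theorem [10] to separable convex *quadratic* objectives with general integer matrices. WFOG is in general neither a flow problem nor a quadratic problem.

Our outer loop follows Végh's idea: solve a trial system, move to the scale of its error, and reveal a new positive variable. A local solver and a revealing step are also combined in [9]. Proximity through circuits and piecewise linear approximation are standard tools [6], [11]. The main new ingredient is Proposition 3.1. It estimates the distance to the optimum of the logarithmic objective, for arbitrary groups, at a cost independent of the data. It takes the place of Végh's second oracle.

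Section II states the problem and gives a local filling procedure. Section III presents the algorithm and proves the main result. Section IV gives an example, the lower bound and the result for rational data. Section V concludes.

## II. WATER-FILLING WITH OVERLAPPING GROUP CONSTRAINTS

### A. Problem Statement and Conventional Approach

Let $a_k>0$ and $w_k>0$ be the gain and weight of channel $k$. Let $\chi_1,\dots,\chi_T$ be arbitrary subsets of $\{1,\dots,K\}$, and let $P>0$ and $0\le\underline P_i\le\overline P_i$. The WFOG problem is

$$
\begin{array}{ll}
\max & \sum_{k=1}^K w_k\log(1+a_ks_k)\\
\text{subject to} & s_k\ge0\ \ \forall k,\qquad \sum_k s_k\le P,\\
& \underline P_i\le\sum_{k\in\chi_i}s_k\le\overline P_i,\quad i=1,\dots,T.
\end{array}\tag{1}
$$

Append one slack variable for each of the $2T+1$ sum constraints, and put $\nu_k=1/a_k$. Up to a constant in the objective, (1) becomes

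$$
\max\ F(x)=\sum_{k=1}^K w_k\log(\nu_k+x_k),\qquad x\in X=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}.\tag{2}
$$

The entries of $A$ lie in $\{0,\pm1\}$. Write $g_k(t)=w_k/(\nu_k+t)$ for a channel and $g_j\equiv0$ for a slack. Throughout, $\|\cdot\|$ is the maximum norm.

Any two points of $X$ are within distance $P$. The channel powers determine the slacks, so every nonzero vector in $\ker A$ has a nonzero channel entry. Hence $F$ is strictly concave on $X$. If $X\ne\emptyset$, it has a unique maximizer $x^*$.

The conventional approach uses the KKT conditions, and must decide which coordinates of $x^*$ vanish. There are exponentially many choices. Suppose instead that the coordinates in a set $S$ are fixed at values $v\ge0$, and let $B$ be the complement of $S$. What remains are the **level equations**

$$
Az=b,\qquad z_S=v,\qquad g_j(z_j)=(A^\top\lambda)_j\quad(j\in B),\tag{3}
$$

on the domain $\nu_k+z_k>0$. A row whose slack is in $B$ has multiplier zero. A channel $k\in B$ receives

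$$z_k=w_k\mu_k-\nu_k,\qquad \text{with water level }\ \mu_k=1/(A^\top\lambda)_k .$$

Thus (3) is a smooth system in the remaining multipliers, with no positive parts and no complementarity conditions. Any solution $z$ maximizes $F$ subject to $Az=b$ and $z_S=v$, so $z$ is unique. A *level solve* returns this $z$. We request one only when it exists.

**Remark 2.1.** For laminar groups a level solve is explicit. The sets whose sums are prescribed in (3) form a laminar family. Removing from each such set its smaller members gives disjoint classes with known total powers. The channels of $B$ in one class share a water level. It equals the power available to them plus $\sum\nu_k$, divided by $\sum w_k$, as in [1].

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. We fix the constants

$$\kappa=n^n,\qquad H=n\kappa\ge8,\qquad \Gamma=16H^4,$$

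and use two known facts.

**Fact 1** (Tardos [10]; for real data see [11, Theorem 1.2] and [12]). A linear program with $N$ variables and constraints, matrix entries in $\{0,\pm1\}$, and arbitrary real objective and right-hand side can be solved exactly, or declared infeasible, in $\mathrm{poly}(N)$ operations.

Every linear program below has this form.

**Fact 2** ([11, Lemma 2.1] with Cramer's rule). Every $h\in\ker A$ is a sum of at most $n$ terms $\alpha c$. In each term, $\alpha>0$, the vector $c\in\ker A$ is nonzero and integral, $\|c\|\le\kappa$, and $c_jh_j>0$ whenever $c_j\ne0$. In particular, $\alpha\le\alpha|c_j|\le|h_j|$ whenever $c_j\ne0$.

### B. Comparing Two Allocations

**Proposition 2.1.** Let $x$ maximize $\Phi(y)=\sum_k\phi_k(y_k)$ subject to $Ay=b$ and $y_j\in I_j$ for all $j$. Let $\tilde x$ maximize $\Psi(y)=\sum_k\psi_k(y_k)$ subject to $Ay=b$ and $y_j\in\tilde I_j$ for all $j$. Here $I_j,\tilde I_j$ are intervals, and the sums are of differentiable concave functions of the channel powers. Let $\eta\ge0$, and suppose that every $j$ with $|x_j-\tilde x_j|>\eta$ satisfies two conditions:

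1. $x_j$ can move slightly toward $\tilde x_j$ within $I_j$, and $\tilde x_j$ can move slightly toward $x_j$ within $\tilde I_j$.
2. If $j$ is a channel, then $(\phi_j'(x_j)-\psi_j'(\tilde x_j))(x_j-\tilde x_j)<0$.

Then $\|x-\tilde x\|\le H\eta$.

**Proof of Proposition 2.1.** Decompose $x-\tilde x$ by Fact 2, and suppose that a term $\alpha c$ has $\alpha>\eta$. Both conditions then hold on the support of $c$. By the first, $-c$ is a feasible direction at $x$ and $c$ is a feasible direction at $\tilde x$. Optimality gives

$$\nabla\Phi(x)\cdot c\ge0\ge\nabla\Psi(\tilde x)\cdot c.$$

Since $c$ has a nonzero channel entry, the second condition gives $(\nabla\Phi(x)-\nabla\Psi(\tilde x))\cdot c<0$, a contradiction. Thus every $\alpha$ is at most $\eta$, and $\|x-\tilde x\|\le n\kappa\eta$. ∎

### C. Local Filling

For $z\in X$ and $\sigma>0$, let $x^\sigma$ maximize $F$ over

$$Q=\{x\in X:\|x-z\|\le\sigma\}.$$

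We approximate $x^\sigma$ by fixing the channels one at a time, in decreasing order of curvature.

**Proposition 2.2.** For $0<\delta\le1/4$, a point $\mathrm{Fill}(z,\sigma,\delta)\in Q$ within $\delta\sigma$ of $x^\sigma$ can be computed in $\mathrm{poly}(n,\log(1/\delta))$ operations.

**Proof of Proposition 2.2.** Put

$$\eta=\frac{\delta\sigma}{nH},\qquad \Lambda=\Big(1+\frac{2\sigma}{\eta}\Big)^2,\qquad f_k(t)=w_k\log(\nu_k+\eta+t),\qquad f=\sum_kf_k.$$

Since $f_k'(t)=g_k(t+\eta)$, Proposition 2.1 shows that the maximizer of $f$ on $Q$ is within $H\eta$ of $x^\sigma$.

On $I_k=[\max(0,z_k-\sigma),\,z_k+\sigma]$ we have

$$m_k\le-f_k''\le\Lambda m_k,\qquad m_k=\frac{w_k}{(\nu_k+\eta+z_k+\sigma)^2}.$$

Number the channels so that $m_1\ge\dots\ge m_K$.

At stage $k$, channels $1,\dots,k-1$ have been fixed. Let $Q_k$ be the resulting slice of $Q$, and let $y^k$ maximize $f$ on it. We will find $p\in Q_k$ with $|p_k-y_k^k|\le\eta$, and then fix channel $k$ at $p_k$. Proposition 2.1 gives $\|y^{k+1}-y^k\|\le H\eta$. The set $Q_{K+1}$ is a single point, which is therefore within $(K+1)H\eta\le\delta\sigma$ of $x^\sigma$.

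It remains to carry out stage $k$. Write $m=m_k$ and $G(p)=f(y^k)-f(p)$. The curvature bound and the optimality of $y^k$ give $G(p)\ge m(p_k-y_k^k)^2/2$. It thus suffices to reach $G(p)\le m\eta^2/2$. For every channel $j\ge k$, the derivative $f_j'$ is $\Lambda m$-Lipschitz on $I_j$.

*Starting point.* Take a known point $\bar p\in Q_k$, namely $z$ or the last point of the preceding stage. Let $p$ maximize $\nabla f(\bar p)\cdot p$ over $Q_k$. Then

$$f(y^k)\le f(\bar p)+\nabla f(\bar p)\cdot(p-\bar p)\le f(p)+2K\Lambda m\sigma^2.\tag{4}$$

*Improvement step.* Let $\rho=\eta^2/(8K\Lambda\sigma)$. For $u\ne0$, round $u$ away from zero to the next number $u^\#$ of the form $\pm2^i\rho$ with integer $i\ge0$. Thus $|u|\le|u^\#|\le2|u|+\rho$. Extend $f_j'$ continuously by constants outside $I_j$, and define

$$\pi_j(t)=\int_0^t f_j'(p_j+u^\#)\,du .$$

This function is concave and piecewise linear, with $O(\log(\sigma/\rho))$ pieces on $[-2\sigma,2\sigma]$. For $j\ge k$ and $p_j+t\in I_j$,

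$$
\pi_j(t)\le f_j(p_j+t)-f_j(p_j),\qquad
\pi_j(t/2)\ge\tfrac12\big(f_j(p_j+t)-f_j(p_j)\big)-\Lambda m\rho\sigma.\tag{5}
$$

The first inequality follows from the monotonicity of $f_j'$. For the second, when $t>0$, integrate $f_j'(p_j+u^\#)\ge f_j'(p_j+2u)-\Lambda m\rho$ over $0<u<t/2$ and use $t/2\le\sigma$. The case $t<0$ is symmetric.

Let $p'$ maximize $\sum_{j=k}^K\pi_j(p_j'-p_j)$ over $Q_k$. With one bounded variable for each linear piece, this is a linear program covered by Fact 1. Comparing $p'$ with $(p+y^k)/2$ and using (5),

$$G(p')\le\tfrac12G(p)+K\Lambda m\rho\sigma=\tfrac12G(p)+\tfrac18m\eta^2.$$

By (4), after $\lceil\log_2(8K\Lambda\sigma^2/\eta^2)\rceil$ such steps we have $G\le m\eta^2/2$. Since $\sigma/\eta=nH/\delta$, the number of steps and the number of pieces are both $O(n\log n+\log(1/\delta))$. The procedure evaluates only the rational functions $f_j'$, never a logarithm. ∎

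## III. SOLVING THE WFOG PROBLEM

Repeated local filling gains digits at a fixed rate. A finite algorithm must instead move directly to the next scale at which a new coordinate of $x^*$ becomes visible.

### A. Estimating the Distance to the Optimum

Fix $z\in X$. For each channel put

$$u_k=\nu_k+z_k,\qquad \gamma_k=w_k/u_k,\qquad q_k=w_k/u_k^2,$$

and put $\gamma_j=q_j=0$ for each slack. Let $R$ consist of $0$, all $z_j$ and all $u_k$.

For every $r\in R$ and every $q\in\{0,q_1,\dots,q_K\}$, define

$$Z=\{j:z_j\le r\},\qquad Y=\{k\le K:u_k\le r\}\subseteq Z,\qquad \gamma(c)=\sum_{j\notin Y}\gamma_jc_j,$$

$$C(r,q)=\{c\in\ker A:\ \|c\|\le\kappa,\ \ c_Z\ge0,\ \ c_j=0\text{ if }j\notin Y\text{ and }q_j>q\}.$$

Solve the linear programs

$$V=\max_{c\in C(r,q)}\gamma(c),\qquad V_k=\max_{c\in C(r,q),\ c_k\ge1}\gamma(c)\quad(k\in Y).$$

The *candidates* are the elements of $R$ and all numbers

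$$\frac Vq,\qquad \frac{w_k}{|V_k|}\ \ (k\in Y),\qquad \sqrt{\frac{w_k}{q_i}}\ \ (i,k\le K).\tag{6}$$

Undefined and nonpositive values are discarded. There are $O(n^3)$ candidates.

**Proposition 3.1.** Let $z\in X$, $e=\|z-x^*\|$ and $0\le\beta\le P$, with $\max(e,\beta)>0$. Given $z$ and $\beta$, one can compute $\sigma$ with

$$e\le\sigma\le\Gamma\max(e,\beta),$$

using $\mathrm{poly}(n)$ operations and $K^2$ square roots. If $\beta>0$, each square root can be replaced by $O(\log\log(H^4P/\beta))$ operations.

**Proof of Proposition 3.1.** We first show that, if $e>0$, some candidate lies in $[e/H^2,H^2e]$.

This is clear if $R$ meets $[e/H,He]$. Otherwise, let $r$ be the largest element of $R$ below $e/H$. Then $z_j<e/H$ on $Z$ and $z_j>He$ outside $Z$. Likewise, $u_k<e/H$ on $Y$ and $u_k>He$ for channels outside $Y$. With $h=x^*-z$,

$$g_j(x_j^*)=\gamma_j-\omega_jq_jh_j,\qquad \tfrac12\le\omega_j\le2\qquad(j\notin Y),\tag{7}$$

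where $\omega_j=u_j/(u_j+h_j)$ for a channel and $\omega_j=1$ for a slack.

*An upper bound.* For any $q$, every $c\in C(r,q)$ is a feasible direction at $x^*$, because $x_j^*>0$ outside $Z$. Hence $\nabla F(x^*)\cdot c\le0$. On $Y$ we have $c_k\ge0$ and $\nu_k+x_k^*\le2e$. Together with (7), this gives

$$\gamma(c)\le2Hqe-\frac1{2e}\sum_{k\in Y}w_kc_k\qquad\text{for all }c\in C(r,q).\tag{8}$$

*A lower bound.* The decomposition of $h$ in Fact 2 has a term $\alpha\hat c$ with $\alpha\ge e/H$. If $\hat c_j<0$, then $z_j\ge|h_j|\ge e/H$. Therefore $\hat c_Z\ge0$. Now choose

$$q=\max\{q_j:j\notin Y,\ \hat c_j\ne0\},\qquad w=\max\{w_k:k\in Y,\ \hat c_k\ne0\},$$

with empty maxima equal to zero. Then $\hat c\in C(r,q)$. Since $\hat c$ has a nonzero channel entry, $q$ and $w$ are not both zero.

The point $x^*-\alpha\hat c$ is feasible, so $\nabla F(x^*)\cdot\hat c\ge0$. For $k\in Y$ we have $\nu_k+x_k^*\ge\alpha\hat c_k$, and hence $\hat c_kg_k(x_k^*)\le w/\alpha$. Also, $\hat c_jh_j\ge\alpha$ on the support of $\hat c$. By (7),

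$$\gamma(\hat c)\ge\frac{q\alpha}2-\frac{nw}\alpha\ge\frac{qe}{2H}-\frac{H^2w}e.\tag{9}$$

There are three cases.

- Suppose $qe^2\ge4H^3w$. Then $q>0$, and (8) and (9) give $e/(4H)\le V/q\le2He$.
- Suppose $w\ge8Hqe^2$. Then $w>0$. Choose $k\in Y$ with $w_k=w$ and $\hat c_k\ge1$. By (8) and (9), $-H^2w/e\le V_k\le-w/(4e)$. Thus $e/H^2\le w_k/|V_k|\le4e$.
- Otherwise $q,w>0$, and $e/(2H^{3/2})<\sqrt{w/q}<\sqrt{8H}\,e$.

In each case a candidate lies in $[e/H^2,H^2e]$.

*Avoiding square roots.* If $e>\beta>0$, the square root needed in the third case lies in $[\beta/H^2,H^2P]$. Any root in this range is within a factor two of $H^2P\,2^{-i}$ for an integer $0\le i\le\log_2(H^4P/\beta)$. We find the binary digits of $i$ by comparing squares, using a table of the numbers $2^{-2^j}$. This has the stated cost. For roots outside the range, any positive output will do.

In either version, when $e>\beta$, some computed candidate $\xi$ lies in $[e/(2H^2),2H^2e]$.

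*Selecting a candidate.* Test $\sigma=8H^2\xi$ for every candidate $\xi$. If $\beta>0$, also test $\sigma=4\beta$. Accept $\sigma$ when

$$\|\mathrm{Fill}(z,\sigma,1/4)-z\|\le\sigma/2,$$

and return the smallest accepted value.

If $\sigma$ is accepted, then $\|x^\sigma-z\|\le3\sigma/4$. So $x^\sigma$ is a local, hence global, maximizer on $X$, and $e\le\sigma$. Conversely, every $\sigma\ge4e$ is accepted, since then $x^\sigma=x^*$. If $e>\beta$, some tested value lies in $[4e,\Gamma e]$. If $e\le\beta$, then $4\beta$ is accepted. ∎

### B. The Level Step

Suppose that $x\in X$ and $\theta>0$ satisfy

$$\|x-x^*\|\le\theta/\Gamma,\qquad\text{and no coordinate of }x\text{ lies in }(\theta/\Gamma,\theta].\tag{10}$$

Let $S=\{j:x_j\le\theta\}$, with complement $B$. Let $v$ be the $S$-part of a solution of the linear program

$$\min\{\|y_S\|:Ay=b,\ y_S\ge0\}.\tag{11}$$

Put $\tau=\max_{j\in S}x_j^*$, with $\tau=0$ if $S$ is empty. The algorithm does not know $\tau$.

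Define Newton iterates as follows. Set $z^0=x$. Let $z^{t+1}$ maximize the second-order Taylor polynomial of $F$ at $z^t$, subject only to $Az=b$ and $z_S=v$. This affine set is nonempty by (11), and the polynomial is strictly concave on it. Each step is a linear system and costs $O(n^3)$ operations.

**Proposition 3.2.** Under (10), all iterates lie in $X$, and

$$\|z^t-x^*\|\le\max\big(H\tau,\ \theta\,2^{-2^t}\big).$$

Moreover, the level equations (3) have a solution $z\in X$, and $\|z-x^*\|\le H\tau$.

**Proof of Proposition 3.2.** By (10), $\tau\le2\theta/\Gamma$ and $x_j^*\ge\theta/2$ on $B$. Since $x^*$ is feasible in (11), we have $0\le v_j\le\tau$. Hence $|v_j-x_j^*|\le\tau$ on $S$.

Assume $z^t\in X$, and let $e_t=\|z^t-x^*\|$. For a channel $k\in B$, the derivative of its Taylor polynomial is strictly decreasing. It takes the value $g_k(x_k^*)$ at the point

$$x_k^*-\frac{(z_k^t-x_k^*)^2}{\nu_k+x_k^*},$$

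which is within $2e_t^2/\theta$ of $x_k^*$.

Apply Proposition 2.1 to $z^{t+1}$ and $x^*$, with $\eta=\max(\tau,2e_t^2/\theta)$. Only indices in $B$ can differ by more than $\eta$. For these, condition 1 holds because $x_j^*>0$ and $z_j^{t+1}$ is unrestricted. Condition 2 follows from the preceding paragraph. Thus

$$e_{t+1}\le\max(H\tau,\ 2He_t^2/\theta).$$

Put $r_t=2He_t/\theta$ and $\bar r=2H^2\tau/\theta$. Both $r_0$ and $\bar r$ are at most $1/2$, and $r_{t+1}\le\max(\bar r,r_t^2)$. By induction, $r_t\le\max(\bar r,2^{-2^t})$. In particular $e_{t+1}<\theta/2$, so $z_B^{t+1}>0$ and $z^{t+1}\in X$. This proves the first assertion.

The set $\{y\in X:y_S=v\}$ contains $z^1$, so $F$ has a maximizer $z$ on it. Proposition 2.1 with $\eta=\tau$ gives $\|z-x^*\|\le H\tau<\theta/2$. Hence $z_B>0$, and the Lagrange conditions for $z$ are exactly (3). ∎

### C. The Algorithm and Its Optimality

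**Algorithm OGWF (overlapping group water-filling).**

Input: the data of (1) and a mode. In *exact mode*, set $\beta=0$. In *arithmetic mode*, an accuracy $0<\varepsilon\le1/4$ is given, and $\beta=\varepsilon P/\Gamma$. Let $\delta=1/(2H\Gamma^{n+2})$.

1) Find $x\in X$ by linear programming, or report infeasibility. Set $\Delta=P$.

2) Choose $i\in\{1,\dots,n+1\}$ such that no coordinate of $x$ lies in $(\Gamma^{i-1}\Delta,\Gamma^i\Delta]$. Set $\theta=\Gamma^i\Delta$. Compute $S$ and $v$ as in Section III-B.

3) In exact mode, obtain $z$ by a level solve. If $z$ maximizes the linear function $y\mapsto\nabla F(z)\cdot y$ over $X$, output $z$ and stop. In arithmetic mode, set $z=z^t$ with $t=\lceil\log_2\log_2(\Gamma^{n+2}/\varepsilon)\rceil$.

4) Compute $\sigma$ from $z$ and $\beta$ by Proposition 3.1, avoiding square roots in arithmetic mode. In that mode, if $\sigma\le\varepsilon P$, output $z$ and stop.

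5) Set $x=\mathrm{Fill}(z,\sigma,\delta)$ and $\Delta=\delta\sigma$. Return to 2).

**Remark 3.1.** After a level solve, the error of $z$ is at most $H$ times the largest optimal coordinate in $S$. Refining well below that error therefore exposes this coordinate, however small it is.

**Proposition 3.3 (main result).** Let the groups be arbitrary, and let the gains and weights be positive. Algorithm OGWF reports infeasibility of (1) correctly, or stops within $n+1$ rounds with the following guarantees.

**(a)** In exact mode it outputs $x^*$. It uses at most $n+1$ level solves and $\mathrm{poly}(n)$ operations and square roots.

**(b)** In arithmetic mode it outputs $z\in X$ with $\|z-x^*\|\le\varepsilon P$. It uses

$$\mathrm{poly}(n)+O\big(n^4\log\log(1/\varepsilon)\big)$$

operations, with no level solves and no square roots.

Both bounds are independent of $a_k$, $w_k$, $P$, $\underline P_i$ and $\overline P_i$.

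**Proof of Proposition 3.3.** *The invariant.* We claim that every round starts with $x\in X$ and $\|x-x^*\|\le\Delta\le P$. This holds initially.

Step 2 is possible because $n$ coordinates cannot meet $n+1$ disjoint intervals. It establishes (10), with $\theta\le\Gamma^{n+1}P$. In arithmetic mode, the choice of $t$ gives $\theta2^{-2^t}\le\beta$. So in either mode Proposition 3.2 yields

$$z\in X,\qquad e:=\|z-x^*\|\le\max(H\tau,\beta).\tag{12}$$

By concavity, the test in Step 3 succeeds exactly when $z=x^*$. Proposition 3.1 therefore applies whenever Step 4 is reached. It gives $e\le\sigma\le\Gamma P$, so any output in Step 4 is correct. In Step 5 we have $x^\sigma=x^*$ and $\delta\sigma\le P$, which restores the invariant.

*Progress.* Consider a round that does not stop. Then $e>\beta$. In exact mode this follows from Step 3. In arithmetic mode, $e\le\beta$ would give $\sigma\le\Gamma\beta=\varepsilon P$.

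By (12), $0<e\le H\tau$, and so $\sigma\le\Gamma H\tau$. Mark the quantities of the next round by primes. Then

$$\Delta'=\delta\sigma\le\frac{\tau}{2\Gamma^{n+1}},\qquad \theta'\le\frac\tau2.$$

Every $j$ with $x_j^*\ge\tau$ therefore satisfies $x_j'>\tau/2\ge\theta'$ and belongs to $B'$. This includes all of $B$, where $x_j^*\ge\theta/2>\tau$. It also includes an index of $S$ that attains $\tau$. Hence $S'\subsetneq S$.

A round with $S=\emptyset$ has $\tau=0$ and must stop. There are thus at most $n+1$ rounds.

*Cost.* Since $\log(1/\delta)=O(n^2\log n)$, all linear programs and local fillings together cost $\mathrm{poly}(n)$. This proves (a). In arithmetic mode, each round also takes $O(\log n+\log\log(1/\varepsilon))$ Newton steps, each of cost $O(n^3)$. Each of its $K^2$ approximate square roots costs $O(\log n+\log\log(1/\varepsilon))$. Summing over the rounds proves (b). ∎

## IV. NUMERICAL EXAMPLE AND COMPLEXITY ANALYSIS

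**Example 1.** Take three channels with unit gains, $P=6$, and the group constraints

$$s_1+s_2=2,\qquad s_2+s_3=4.$$

For $1\le p<4$, take the weights $(3p,\ 16-p,\ 8-2p)$. The optimum is

$$s^*=\big(\sqrt p-1,\ \ 3-\sqrt p,\ \ 1+\sqrt p\big).\tag{13}$$

Indeed, this point is feasible, and its marginal rates are $3\sqrt p$, $4+\sqrt p$ and $4-2\sqrt p$. The middle rate is the sum of the other two. So the KKT conditions hold with group multipliers $3\sqrt p$ and $4-2\sqrt p$.

For $p=2$, the level equations read

$$\frac6{\lambda_1}+\frac{14}{\lambda_1+\lambda_2}=4,\qquad \frac{14}{\lambda_1+\lambda_2}+\frac4{\lambda_2}=6.$$

The three water levels are approximately $0.236$, $0.185$ and $0.854$. All data are integers, but all optimal powers are irrational.

### A. Optimality of the Dependence on Accuracy

Doubly logarithmic lower bounds for root approximation are classical [13], and Hochbaum [14] applied them to resource allocation. The next proposition shows that a single crossing forces such a bound in (1). Its proof uses a standard rational approximation argument.

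**Proposition 4.1.** Fix any family containing two crossing groups. Consider a deterministic algorithm that uses arithmetic operations and comparisons, and finds the optimal powers within $\varepsilon P$ for all feasible data. It needs $\Omega(\log\log(1/\varepsilon))$ operations in the worst case, even if it may use real constants that depend on $\varepsilon$. In particular, no bounded number of such operations gives the exact optimum for all data.

**Proof of Proposition 4.1.** Let $\chi_1$ and $\chi_2$ cross. Choose channels $1,2,3$ in $\chi_1\setminus\chi_2$, $\chi_1\cap\chi_2$ and $\chi_2\setminus\chi_1$, respectively. Use the data of Example 1 with $p\in[1,2]$, so that the two group powers are fixed at $2$ and $4$. Give all other groups the bounds $[0,6]$, and all other channels unit gain and weight.

If some channel lies outside $\chi_1\cup\chi_2$, call one such channel $4$ and set instead $w_2=w_4=(16-p)/2$.

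The optimum is (13), with $s_4^*=3-\sqrt p$ if channel 4 was chosen, and zero elsewhere. Without channel 4, use the multipliers of Example 1. With it, the total power is tight. The multipliers of the total, $\chi_1$ and $\chi_2$ are then

$$\frac{4+\sqrt p}2,\qquad\frac{5\sqrt p-4}2,\qquad\frac{4-5\sqrt p}2.$$

The last two need no sign condition, since they belong to equalities. In both cases, each remaining channel has marginal rate $1$ at zero, while its multipliers sum to more than $1$. So the KKT conditions hold.

The algorithm therefore approximates $\sqrt p=1+s_1^*$ within $6\varepsilon$ on $[1,2]$. Suppose it uses at most $N$ operations. Its computation tree has $2^{O(N)}$ nodes, and each computed value is a rational function of $p$ of degree at most $2^N$. The zeros and poles of the nonzero functions divide $[1,2]$ into $2^{O(N)}$ intervals, and the computation path is constant on each.

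Substitute $p=y^2$. There are a closed interval $J\subset[1,\sqrt2]$ with $|J|\ge2^{-O(N)}$ and polynomials $U,W$ of degree at most $2^N$ such that

$$|U(y^2)/W(y^2)-y|\le6\varepsilon\qquad(y\in J).$$

Let $E(y)=U(y^2)-yW(y^2)$, which has degree at most $D=2^{N+1}+1$. Let $M=\max_{y\in J}|W(y^2)|>0$. Then $|E|\le6\varepsilon M$ on $J$. Chebyshev's bound on the growth of polynomials gives

$$|E|\le6\varepsilon M(16/|J|)^D\quad\text{on }[-2,2].$$

On the other hand, $E(-y)-E(y)=2yW(y^2)$ has modulus at least $2M$ somewhere on $J$. Hence $1/\varepsilon\le6(16/|J|)^D=2^{O(N2^N)}$, which proves the claim. ∎

For a fixed family of groups, the cost as $\varepsilon\to0$ is now determined. It is bounded if the family is laminar [3], and it is $\Theta(\log\log(1/\varepsilon))$ otherwise.

### B. Exact Active Sets for Rational Data

We combine Proposition 3.3 with a root separation bound, as Tiwari [15] did with Newton's method for sums of square roots.

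**Proposition 4.2.** Suppose that (1) is feasible, and that its data and a number $r$ are rationals with numerators and denominators of at most $L\ge2$ bits. The signs of all $x_j^*-r$ can be determined exactly in $\mathrm{poly}(n)+O(n^4\log L)$ operations. Taking $r=0$ identifies every channel with positive power and every tight power bound.

**Proof of Proposition 4.2.** Put $w_j=0$ and $\nu_j=1$ for the slacks, and write $D_j=(A^\top\lambda)_j(\nu_j+x_j)-w_j$. By the KKT conditions, $x=x^*$ exactly when some $\lambda$ satisfies

$$Ax=b,\qquad x_j\ge0,\qquad D_j\ge0,\qquad x_jD_j=0\qquad\forall j.$$

Thus the singleton $\{x_j^*-r\}$ is defined by an existential formula in $O(n)$ variables. After clearing denominators, its polynomials have degree at most three and integer coefficients of $O(L)$ bits.

By quantifier elimination [16, Theorem 14.16], such a formula is equivalent to a quantifier-free formula whose univariate polynomials have integer coefficients of $L\,2^{O(n)}$ bits. Since the set is a singleton, $x_j^*-r$ is a root of one of the nonzero polynomials. By Cauchy's root bound, it is either zero or of modulus at least

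$$\zeta=2^{-L2^{Cn}},$$

where $C$ is an absolute integer constant.

Compute $\varepsilon=\zeta\,2^{-L-2}$ by repeated squaring, and apply Proposition 3.3(b). Since $P\le2^L$, the error is at most $\zeta/4$. Comparing $z_j-r$ with $\pm\zeta/2$ decides the sign. Finally, $\log\log(1/\varepsilon)=O(n+\log L)$. ∎

**Remark 4.1.** All bounds count unit-cost operations. Intermediate numbers may be very long, and no polynomial bound on bit operations is claimed. The degree of $\mathrm{poly}(n)$ is large and has not been optimized. For laminar groups, the specialized algorithms in [1] and [3] remain faster.

## V. CONCLUSION

Finite water-filling extends from disjoint groups to arbitrary overlapping groups. For positive gains and weights, the exact optimum requires at most $n+1$ solutions of smooth level equations and a polynomial number of other operations, independently of the data. Arithmetic alone reaches accuracy $\varepsilon P$ at a cost doubly logarithmic in $1/\varepsilon$, and this order is optimal as soon as two groups cross. For rational data, the same algorithm determines the active channels and tight bounds exactly.
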